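\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Closed-Form Path Planning for Dubins Vehicles under Steady Uniform Currents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much travel time a Dubins vehicle must give up if its path is to be computed by formulas and must end exactly at the goal pose. The vehicle has speed $v$ and turning radius $r$, and the current is steady and uniform with speed $0<v_w<v$. We prove that the worst-case loss of the $4\pi$-arc $LSL$ and $RSR$ paths of Mittal, Song, Gupta and Wettergren is exactly $2\pi r/(v-v_w)$. No finite library of path families with semialgebraic reachable areas and continuous travel times has a smaller worst-case loss. Transcendental case distinctions remove this barrier. We construct paths of at most five segments that reach any goal pose exactly, with relative loss at most $\eps\le 1/2$, using $O(1+\log\frac{v}{v-v_w}+\log\log\frac1\eps)$ arithmetic operations and elementary function evaluations on real numbers. Finally, no closed-form planner has zero loss, because the minimum time is not a Liouvillian function of the goal position.
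\end{abstract}

\begin{IEEEkeywords}
Dubins vehicles, currents, closed-form solutions, worst-case analysis.
\end{IEEEkeywords}

\section*{Nomenclature}
\noindent
\begin{tabular}{@{}lp{0.74\columnwidth}}
$w,\ \delta$ & Speed ratio $v_w/v$ and margin $1-w$\\
$V(\theta)$ & Net velocity at heading $\theta$\\
$F(\xi)$ & Time to cover $\xi$ along a straight line\\
$I$ & Interval $[m_0,M_0]$ between the end headings\\
$J$ & Interval $[m,M]$ of all headings used\\
$Z(J)$ & Displacement left to the straight segment\\
$T^*,\ T_{4\pi}$ & Minimum time over all paths, and over $4\pi$-arc paths
\end{tabular}

\section{Introduction}
\subsection{Background}
In still water, the fastest path between two poses of a vehicle with bounded turn rate has one of six types, and each type is given by a formula~\cite{D57}. In a current, only the types $LSL$ and $RSR$ are known to keep their formulas. Here $L$ and $R$ are turns at the maximum rate and $S$ is a straight segment. The other four types lead to transcendental equations~\cite{TW09,BT13}.

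Mittal, Song, Gupta and Wettergren~\cite{MSGW} proposed to drop those four types and to let each arc of the remaining two range over $[0,4\pi)$. They proved that these \emph{$4\pi$-arc paths} reach every goal pose. They compared the travel times with those of the six types by simulation, without a worst-case bound.

\subsection{The Closed-Form Challenge}
Their proposal trades travel time for a formula. We ask how much time this costs, and how much of the cost is unavoidable.

The obvious alternative is to stop a root finder early. This gives a path that misses the goal slightly. The minimum time is discontinuous, so correcting an arbitrarily small miss can take a full loop. We therefore require every planner to arrive exactly, as the $4\pi$-arc paths do.

\textit{Example}: Take $v=2.5$~m/s and $v_w=2$~m/s, as in the naval study of~\cite{MSGW}, and $r=10$~m. By the results below, the $4\pi$-arc paths never lose more than $125.7$~s. Yet some goals that can be reached within one second cost them more than $125$~s. Such goals remain if any finite number of prescribed initial and final turns is added to the planner.

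\subsection{Approach}
We describe a path by the interval of headings that it visits. Once this interval is prescribed, the time spent turning is known, and the straight segment follows from the quadratic equation used for $LSL$ paths. This gives lower bounds for all paths, and it turns planning into the choice of an interval.

We then show that the minimum time jumps across a trochoid. Polynomial case distinctions cannot follow this curve, so a planner that relies on them pays for the jump. However, the cross-current coordinate of the trochoid can be inverted by an arccosine. This gives the cuts that make an exactly arriving, nearly optimal planner possible.

\subsection{Contributions}
For every steady uniform current with $0<v_w<v$, we prove the following.
\begin{itemize}
\item The $4\pi$-arc paths lose at most $2\pi r/(v-v_w)$ (\textbf{Theorem~\ref{thm:upper}}).
\item Every finite library with semialgebraic reachable areas and continuous travel times has at least this worst-case loss (\textbf{Theorem~\ref{thm:lower}}). Thus the $4\pi$-arc paths are minimax optimal in this class.
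\item In exact real arithmetic, a closed-form planner arrives exactly with relative loss at most $\eps$. For a fixed speed ratio and $\eps\to0$, it takes $O(\log\log(1/\eps))$ operations, uniformly over all poses (\textbf{Theorem~\ref{thm:planner}}).
\item No closed-form planner is exactly time-optimal (\textbf{Theorem~\ref{thm:liouville}}).
\end{itemize}

\subsection{Organization}
Earlier work is discussed in Section~\ref{sec:lit}, and the model is set up in Section~\ref{sec:problem}. Section~\ref{sec:four} treats the $4\pi$-arc paths, and Section~\ref{sec:closed} treats general closed-form planners. Sections~\ref{sec:disc} and~\ref{sec:sum} give the scope of the results and open questions. The lemmas are proved in the Appendix.

\section{Literature Review}\label{sec:lit}
McGee et al.~\cite{MSH05} recast the problem as the interception of a moving target. Techy and Woolsey~\cite{TW09} obtained formulas for $LSL$ and $RSR$ paths, and Bakolas and Tsiotras~\cite{BT13} gave an optimal synthesis. The path types in our Lemma~\ref{lem:types} are known from these works, which use the maximum principle. We give a direct proof of the form that we need. It extends the reordering of segments used in~\cite[Theorem~2]{MSGW}.

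More recently, Moon et al.~\cite{Moon} reduced the number of types that must be solved numerically when the poses are well separated. Zheng et al.~\cite{Zheng} isolated all roots for the problem with free final heading, using explicit critical points followed by bisection. Wu and Chen~\cite{Wu} gave a globally optimal method for a prescribed final heading. Their use of the term ``closed form'' includes the numerical solution of transcendental equations.

The last two works are the closest to Theorem~\ref{thm:planner}, and our points $N$ in Section~\ref{sec:plan} are analogous to the separating points of~\cite{Zheng}. Bisection takes order $\log(1/\eps)$ steps for accuracy $\eps$, and an approximate root satisfies the end conditions only approximately. Theorem~\ref{thm:planner} gives exact arrival and a doubly logarithmic bound, including near multiple roots and discontinuities. Its refinement step, a quadratic Taylor model safeguarded by bisection, is classical in spirit; see~\cite{Ye} for a related hybrid.

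Kim and Cheong~\cite{KC} studied a different additive cost, namely the excess of Dubins length over Euclidean distance without a current. Theorem~\ref{thm:liouville} applies a result of Rosenlicht~\cite{Ros}, following its use for the Lambert function in~\cite{BCDJ}.

\section{Problem Description and Sweep Paths}\label{sec:problem}
\subsection{Problem Description}
Choose units with $v=r=1$, so that the unit of time is $r/v$. Identify the plane with $\mathbb C$ and direct the real axis along the current. Put $w=v_w/v\in(0,1)$ and $\delta=1-w$. The motion is
\begin{equation}
\dot z=V(\theta):=e^{i\theta}+w,\qquad \dot\theta=u,\qquad |u|\le1,
\end{equation}
with $u$ measurable and no obstacles. The start pose is $(0,\theta_0)$ and the goal pose is $(z_f,\theta_f)$, where $z_f=x_f+iy_f$ and $\theta_0,\theta_f\in[0,2\pi)$. The final heading is prescribed modulo $2\pi$.

If a planner reaches the goal in time $T$, its \emph{loss} is $T-T^*$. Its \emph{worst-case loss} is the supremum over all start and goal poses, with the current fixed. In these units $2\pi r/(v-v_w)$ becomes $2\pi/\delta$.

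\begin{defn}[\textbf{Algebraic Library}]
An algebraic library has, for each pair $(\theta_0,\theta_f)$, finitely many path families. Family $l$ reaches each goal position in a set $D_l$ in a time $T_l(z_f)$. The set $D_l$ is semialgebraic, that is, a finite Boolean combination of polynomial inequalities in $(x_f,y_f)$. The function $T_l$ is continuous on $D_l$. The time of the library is $T_{\rm lib}(z_f)=\min\{T_l(z_f):z_f\in D_l\}$, with $\min\emptyset=\infty$.
\end{defn}

The paths and their travel times need not be algebraic functions of the goal.

\begin{defn}[\textbf{Closed-Form Planner}]
An elementary operation is an arithmetic operation, a comparison, or an evaluation of a square root, exponential, logarithm, trigonometric function or inverse trigonometric function. For a given current, a closed-form planner uses real constants and a bounded number of elementary operations. It outputs the turn rates and durations of the segments of a path that ends exactly at the goal pose.
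\end{defn}

\subsection{Solutions with Prescribed Counter-Turns}
Write $\xi\wedge\xi'=\im(\bar\xi\xi')$ and $\Gamma(\theta)=w\theta-ie^{i\theta}$, so that $\Gamma'=V$. We have $\delta\le|V|\le2$ and
\begin{gather}
j(\theta):=V(\theta)\wedge V'(\theta)=1+w\cos\theta\ge\delta,\\
|V(\theta)\wedge V(\theta+s)-j(\theta)s|\le s^2.\label{eq:taylor}
\end{gather}
Thus $\arg V$ increases strictly, at a rate of at most $1/\delta$, and gains $2\pi$ per period. Each $\xi\ne0$ equals $F(\xi)V(\vartheta)$, where
\begin{equation}
F(\xi)=\frac{\sqrt{w^2(\re\xi)^2+(1-w^2)|\xi|^2}-w\re\xi}{1-w^2}
\end{equation}
and $\vartheta=\arg(\xi-wF(\xi))$. We call $\vartheta$ the \emph{heading of} $\xi$. These are the formulas of~\cite{MSGW}.

The function $F$ is the gauge of the disc $|\xi-w|\le1$. It is therefore subadditive and positively homogeneous, and
\begin{equation}\label{eq:F}
F(\xi)\le\frac{|\xi|}{\delta},\quad F(w)=\frac{w}{1+w},\quad F(-w)=\frac w\delta.
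\end{equation}
For $c\ge0$, we have $F(\xi)\ge c$ if and only if $|\xi-cw|\ge c$.

A \emph{lift} is a number $\theta_1\in\theta_f+2\pi\mathbb Z$. Given a lift, let $I=[m_0,M_0]$ be the interval with endpoints $\theta_0$ and $\theta_1$. For an interval $J$, let $|J|$ be its length and let $C(J)$ be the sector $\{\beta V(\vartheta):\beta\ge0,\ \vartheta\in J\}$.

\begin{defn}[\textbf{Sweep}]
A sweep is an interval $J=[m,M]\supseteq I$. Put
\begin{align}
Z(J)&=z_f+\int_IV-2\int_JV,\\
T(J)&=2|J|-|I|+F(Z(J)).
\end{align}
The sweep is admissible if $Z(J)\in C(J)$. It is one-sided if $m=m_0$ or $M=M_0$.
\end{defn}

An admissible sweep gives a path of duration $T(J)$ that ends exactly at the goal. If $\theta_0\le\theta_1$, turn right to $m$, left to $M$, and right to $\theta_1$. Interrupt the left turn at the heading of $Z(J)$ and go straight for the time $F(Z(J))$. This is an $LSL$ path with a counter-turn at each end. If $\theta_0>\theta_1$, exchange left with right and $m$ with $M$.

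The choice $J=I$ gives a plain $LSL$ or $RSR$ path. Every sweep with $|J|\ge2\pi$ is admissible, and every sweep has $T(J)\ge|J|$.

\begin{lem}\label{lem:basic}
Fix a lift. The following hold.
\begin{itemize}
\item[a)] If $J\subseteq J'$ are sweeps, then
\[0\le T(J')-T(J)\le 4(|J'|-|J|)/\delta.\]
\item[b)] Suppose that a path reaches the goal in time $T$, and that its continuous heading ends at $\theta_1$ and has range $J$. Then there is a measure $\nu\ge0$ on $J$ such that
\begin{equation}\label{eq:occ}
\int_0^T\!\varphi(\theta(t))\,dt=2\int_J\varphi-\int_I\varphi+\int\varphi\,d\nu
\end{equation}
for all continuous $\varphi$. Moreover, $Z(J)=\int V\,d\nu$ and $T\ge T(J)\ge T(I)$.
\end{itemize}
\end{lem}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\begin{lem}\label{lem:types}
For some lift there is an admissible sweep $J$ with $T(J)=T^*$ that satisfies one of the following:
\begin{itemize}
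\item[i)] $J=I$;
\item[ii)] $J$ is one-sided and $|I|<|J|\le2\pi$;
\item[iii)] $I$ lies in the interior of $J$, $|J|<2\pi$ and $Z(J)=0$.
\end{itemize}
\end{lem}
\begin{proof}See Appendix~\ref{app:types}.\end{proof}

\section{Worst-Case Analysis of $4\pi$-arc Paths}\label{sec:four}
\subsection{Time Cost Relative to the Optimum}
\begin{thm}[\textbf{Loss of $4\pi$-arc paths}]\label{thm:upper}
For $0<w<1$ and all start and goal poses, $T_{4\pi}\le T^*+2\pi/\delta$.
\end{thm}
\begin{proof}
For each lift, $T(I)=|I|+F(z_f-\int_IV)$. Let $I^+$ belong to a lift that is $2\pi$ farther from $\theta_0$ on the same side, taking either side if $|I|=0$. Then $\int_{I^+}V=\int_IV+2\pi w$. Evaluate $T(I^+)$ with its own lift. Subadditivity and (\ref{eq:F}) give
\begin{equation}\label{eq:loop}
\frac{2\pi}{1+w}\le T(I^+)-T(I)\le\frac{2\pi}{\delta}.
\end{equation}
This estimate appears in~\cite{MSGW}. It holds whether or not $I$ is admissible.

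By Lemma~\ref{lem:basic}b) applied to an optimal path, some lift has $T(I)\le T^*$. If $|I|<2\pi$, then $|I^+|\in[2\pi,4\pi)$. Thus $I^+$ is admissible and gives a $4\pi$-arc path of duration at most $T^*+2\pi/\delta$.

If $|I|\ge2\pi$, shorten $I$ by multiples of $2\pi$ until its length lies in $[2\pi,4\pi)$. By (\ref{eq:loop}), this gives a $4\pi$-arc path of duration at most $T^*$.
\end{proof}

\subsection{Optimality among Algebraic Libraries}
Let $\theta_0=\theta_f=0$, so that both poses face downstream. A left turn and a right turn, each through the angle $a$, take time $2a$ and end on the trochoid
\begin{equation}
G(a)=2\int_0^aV=2(wa+\sin a)+2i(1-\cos a).
\end{equation}
Let $\Omega$ be the interior of the convex hull of $G([0,\pi])$.

\begin{lem}\label{lem:jump}
Let $\theta_0=\theta_f=0$.
\begin{itemize}
\item[a)] If a path to the goal has heading range $[m,M]$ with $M-m<\pi$, then $(z_f-G(M))\wedge V(M)\ge0$.
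\item[b)] If $z_f\in\Omega$, then $T^*\ge(2\pi-x_f)/\delta$.
\end{itemize}
\end{lem}
\begin{proof}See Appendix~\ref{app:jump}.\end{proof}

\begin{thm}[\textbf{Loss of algebraic libraries}]\label{thm:lower}
Let $0<w<1$ and $\theta_0=\theta_f=0$, and consider any algebraic library. For all but finitely many $a\in(0,\pi)$, its loss at the goal position $G(a)$ is at least
\begin{equation}\label{eq:jump}
\boxed{2(\pi-a-\sin a)/\delta.}
\end{equation}
Moreover, for each $\eta>0$ there is a nonempty open set of goal positions on which $T^*<\eta$ and $T_{\rm lib}>2\pi/\delta-\eta$.
\end{thm}
\begin{proof}
Let $\Pi(x,y)$ be the product of the nonzero polynomials that define the sets $D_l$. The function $\Pi(G(a))$ is analytic on $\mathbb R$. Suppose that it vanishes identically. Since $G(a+2\pi)=G(a)+4\pi w$ and $w>0$, the polynomial $\Pi$ then has infinitely many zeros on each horizontal line with $0\le y\le4$. This forces $\Pi=0$, a contradiction. Hence $\Pi(G(a))\ne0$ for all but finitely many $a\in(0,\pi)$.

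Fix such an $a$. A small disc about $G(a)$ is contained in, or disjoint from, each $D_l$. On this disc $T_{\rm lib}$ is continuous or identically infinite. The point $G(a)$ lies in the closure of $\Omega$, and $T_{\rm lib}\ge T^*$. Lemma~\ref{lem:jump}b) therefore gives
\[
T_{\rm lib}(G(a))\ge(2\pi-2wa-2\sin a)/\delta.
\]
Subtracting $T^*(G(a))\le2a$ gives (\ref{eq:jump}).

For the last claim, take $a$ small. The goal $G(M)+\beta V(M)$ is reached by an $LSR$ path in time $2M+\beta$. The Jacobian of this map of $(M,\beta)$ is $-\beta j(M)$, so the map is open for $\beta>0$. Letting $M$ range near $a$ and $\beta$ over small positive values gives the required set.
\end{proof}

\begin{cor}\label{cor:minimax}
For $0<v_w<v$, the least worst-case loss of an algebraic library is $2\pi r/(v-v_w)$, and the $4\pi$-arc paths attain it. No algebraic library has a bounded ratio $T_{\rm lib}/T^*$.
\end{cor}
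\begin{proof}
For each of finitely many lifts, the $4\pi$-arc paths reach a sector with apex $\int_IV$, in the continuous time $T(I)$. They thus form an algebraic library. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\begin{rem}\label{rem:far}
For the $4\pi$-arc paths, the worst case also occurs at long range. Take $\theta_0=\theta_f=\pi$, any $\beta>0$, and $z_f=2\int_\pi^{\pi+a}V+\beta V(\pi+a)$ with $a>0$ small. Then $T^*\le\beta+2a$, and $I=\{\pi\}$ is not admissible. Hence $T_{4\pi}=2\pi+F(z_f-2\pi w)$, which tends to $\beta+2\pi/\delta$ as $a\to0$.
\end{rem}

\section{Theoretical Properties of Closed-Form Planners}\label{sec:closed}
\textbf{Roadmap:} We first describe a search of fixed length. We then use it to choose sweeps that are admissible and nearly optimal. Last, we show that the remaining loss cannot be removed.

Fix an integer $n\ge0$ and put
\begin{equation}
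\eps=2^{-(3/2)^n},\quad \Lambda=\frac{10}{\delta^2},\quad n_0=9+\Big\lceil2\log_2\frac1\delta\Big\rceil.
\end{equation}

\subsection{A Search of Fixed Length}
A search is specified by a bracket $[p,p']$, a test, and one or two smooth functions. A \emph{cut} at $c\in(p,p')$ replaces the bracket by $[p,c]$ if the test holds at $c$, and by $[c,p']$ otherwise. Cuts outside $(p,p')$ are ignored.

A \emph{round} starts from a bracket of length $\ell$ and forms the quadratic Taylor polynomial of each function at the lower end. It cuts at the midpoint. It also cuts at $\re\zeta\pm\sqrt{\Lambda\ell^3}$ for each complex root $\zeta$ of each of these polynomials that is nonconstant. The \emph{search} performs $n_0+n$ rounds and returns the upper end of the bracket.

We call $t^*\in(p,p']$ the \emph{threshold} if the test holds at $c\in(p,p')$ exactly when $c\ge t^*$. Cuts keep the threshold in $(p,p']$. If the upper end ever equals $t^*$, it stays there. Otherwise, cuts at two points $c\le t^*\le c'$ leave a bracket inside $[c,c']$.

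A zero $t^*$ of $h$ is called \emph{regular} if
\[H:=\max\{|h'(t^*)|,|h''(t^*)|\}>0\]
and $|h'''|\le\Lambda H$ on $[t^*-1,t^*+1]$. Double zeros are allowed.

\begin{lem}\label{lem:search}
Suppose that the initial bracket has length $\ell_0\le2\pi$ and a threshold $t^*$ that is a regular zero of one of the functions. Then the output $\hat t$ satisfies
\[0\le\hat t-t^*\le\eps\delta^2\ell_0/256.\]
\end{lem}
\begin{proof}See Appendix~\ref{app:search}.\end{proof}

\subsection{Exact Arrival with Arbitrarily Small Loss}\label{sec:plan}
The planner lists $J=I$ for each of the at most four lifts with $|I|<4\pi$. For each of the at most two lifts with $|I|<2\pi$, it adds the candidates below. It discards those that are undefined or are not admissible sweeps, and returns the fastest remaining one.

\vspace{4pt}
$\bullet$ \textit{\textbf{One-sided candidates:}} For real $M$, put
\begin{gather*}
Z(M)=z_f+\Gamma(m_0)+\Gamma(M_0)-2\Gamma(M),\\
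f(M)=V(m_0)\wedge Z(M),\qquad g(M)=Z(M)\wedge V(M).
\end{gather*}
For $M\ge M_0$ we have $Z(M)=Z([m_0,M])$, and we call $M$ admissible if this sweep is. Let $\bar m\in(m_0,m_0+2\pi)$ be the heading of $-V(m_0)$, and let $M_1=\max\{M_0,\bar m\}$. List $[m_0,M]$ for the following values of $M$:
\begin{enumerate}
\item $M_1$;
\item the output of the search on $[M_1,m_0+2\pi]$, with the test ``$M$ is admissible'' and the functions $f$ and $g$;
\item if $M_0<\bar m$, the output of the search on $[M_0,\bar m]$, with the test ``$M$ is admissible or $f(M)<0$'' and the function $g$.
\end{enumerate}
Search 3 begins with at most nine \emph{initial cuts}. If $Z(m_0)\ne0$, write its heading as $m_0+a$ with $a\in[0,2\pi)$, and cut at $m_0+3a$. Next, for each $N\in(m_0,m_0+2\pi)$ with $\sin N=0$ or $\im Z(N)=0$, cut at $N$ and at $N-s_N$, where
\begin{equation}
\boxed{s_N=\frac4\delta\max\big\{|Z(N)|,\ \sqrt{|g(N)|}\big\}.}
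\end{equation}
Since $\im Z(N)$ is a constant plus $2\cos N$, there are at most four such $N$, and one arccosine gives them.

Candidates $[m,M_0]$ are obtained in the same way after the reflection $z\mapsto\bar z$, $\theta\mapsto-\theta$.

\begin{lem}\label{lem:one}
Let $|I|<2\pi$, and let $J$ be an admissible one-sided sweep with $|J|\le2\pi$. Then some admissible candidate has time at most $T(J)+\frac\eps2\min\{\delta,T(J)\}$.
\end{lem}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

$\bullet$ \textit{\textbf{Two-sided candidate:}} Put $P=z_f+\int_IV$ and
\begin{align*}
\rho(b)&=|P-2wb|-4\sin(b/2),\\
q(b)&=|P-2wb|^2-16\sin^2(b/2),\\
\Delta(b)&=2b-4\sin(b/2).
\end{align*}
Let $\phi(b)$ be the heading of $P-w\Delta(b)$, and let $J(b)$ be the interval with center $\phi(b)$ and length $b$. Run the search on $[0,2\pi]$ with the function $q$ and the test ``$\rho(b)\ge0$ and $\rho'_+(b)>0$'', where $\rho'_+$ is the right derivative. For its output $\hat b$, list $J(\hat b)$, using the value of $\phi(\hat b)$ modulo $2\pi$ that is nearest to the midpoint of $I$.

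\begin{thm}[\textbf{Nearly optimal closed-form paths}]\label{thm:planner}
Let $0<w<1$, $n\ge0$ and $\eps=2^{-(3/2)^n}$. For all start and goal poses, the planner returns a path of at most five segments that ends exactly at the goal pose. Its duration satisfies
\begin{equation}\label{eq:main}
\boxed{\widehat T\le T^*+\eps\min\{1,T^*\}.}
\end{equation}
It uses $O(1+n+\log(1/\delta))$ elementary operations, with an absolute implied constant.
\end{thm}
\begin{proof}
Some listed $I$ has length at least $2\pi$, so an admissible candidate exists. There are at most ten searches, and each round takes a bounded number of operations. It remains to prove (\ref{eq:main}).

Take $J$ from Lemma~\ref{lem:types}. In case i), (\ref{eq:loop}) forces $|I|<4\pi$, so $J$ is listed. Case ii) follows from Lemma~\ref{lem:one}. Consider case iii), and put $b^*=|J|\in(0,2\pi)$.

\textit{Step 1: the sweeps $J(b)$.} Let $b\in[0,2\pi]$. A sweep with center $\phi$ and length $b$ has $Z=P-2wb-4\sin(b/2)e^{i\phi}$. Put $\sigma(b)=F(P-w\Delta(b))$. Then
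\[
Z(J(b))=\big(\sigma(b)-4\sin(b/2)\big)V(\phi(b)).
\]
By the statement after (\ref{eq:F}), the coefficient is nonnegative exactly when $\rho(b)\ge0$. So if $\rho(b)\ge0$ and $J(b)\supseteq I$, then $J(b)$ is admissible, with time
\[
\widetilde T(b)=\Delta(b)+F(P-w\Delta(b))-|I|.
\]
The function $\Delta$ is strictly increasing with $\Delta'\le4$. By (\ref{eq:F}), $\widetilde T$ is strictly increasing and $(4/\delta)$-Lipschitz. Since $Z(J)=0$, we have $\rho(b^*)=0$ and $\sigma(b^*)>0$. We choose a continuous branch of $\phi$ with $J(b^*)=J$.

\textit{Step 2: $b^*$ is the threshold.} For $b$ near $b^*$ we have $J(b)\supseteq I$. Optimality thus forces $\rho<0$ just to the left of $b^*$. The function $\rho$ is convex on $[0,2\pi]$. Hence $\rho\ge0$ and $\rho'_+>0$ on $[b^*,2\pi)$, while any $b<b^*$ with $\rho(b)\ge0$ has $\rho'_+(b)<0$. So $b^*$ is the threshold. Also $0<\rho'_+(b^*)\le2w-2\cos(b^*/2)$, which gives
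\begin{equation}\label{eq:long}
\delta<1-\cos(b^*/2)\le b^*\le T^*.
\end{equation}

\textit{Step 3: $b^*$ is a regular zero of $q$.} Put $c=\cos(b^*/2)$ and $s=\sin(b^*/2)$. From $|P-2wb^*|=4s$ we get
\[
|q'(b^*)|\ge16s(|c|-w),\quad q''(b^*)=8(1+w^2-2c^2).
\]
Suppose that $|q''(b^*)|\le4(1-w^2)$. Then $s^2$ and $c^2-w^2$ are both at least $(1-w^2)/4\ge\delta/4$, so $|q'(b^*)|\ge\delta^{3/2}$. In either case $H\ge\delta^2$. Since $|q'''|\le8$, the zero is regular.

\textit{Step 4: conclusion.} By Lemma~\ref{lem:search}, every $b\in[b^*,\hat b]$ satisfies
\[
\widetilde T(b)\le T^*+\frac4\delta\cdot\frac{2\pi\eps\delta^2}{256}\le T^*+\frac{\eps\delta}2.
\]
For $b>b^*$ we have $\rho(b)>0$, so $P-w\Delta(b)\ne0$. The branch $\phi$ therefore continues over $[b^*,\hat b]$.

If $J(\hat b)\supseteq I$ on this branch, then the listed translate of $J(\hat b)$ also contains $I$. It is admissible and has time $\widetilde T(\hat b)$. Otherwise, by continuity, some $J(b)$ with $b^*<b<\hat b$ is an admissible one-sided sweep, and Lemma~\ref{lem:one} applies to it. In both cases $\widehat T\le T^*+\eps\delta$. Now (\ref{eq:long}) gives (\ref{eq:main}).
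\end{proof}

\subsection{No Closed Form for the Minimum Time}
A Liouvillian extension of a differential field is obtained by adjoining finitely many algebraic elements, integrals, and exponentials of integrals. A meromorphic germ is \emph{Liouvillian} if it lies in such an extension of $\mathbb C(x)$ within the field of meromorphic germs. Elementary functions are Liouvillian.

We use the following result of Rosenlicht~\cite{Ros}, also quoted in~\cite{BCDJ}. Let $k$ be a differential field of characteristic zero. Let $Y\ne0$ and $U$ lie in a Liouvillian extension of $k$ with the same constants. If $Y'/Y=U'$ and $k(Y,U)$ is algebraic over both $k(Y)$ and $k(U)$, then $Y$ and $U$ are algebraic over $k$.

\begin{thm}[\textbf{Zero loss is impossible}]\label{thm:liouville}
Let $0<w<1$ and $\theta_0=\theta_f=0$. There is an open horizontal segment of goal positions on which $T^*$ is analytic in $x_f$ and has no Liouvillian germ. Consequently, no closed-form planner is time-optimal on all of this segment.
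\end{thm}
\begin{proof}
Let $z_f=G(M)+\beta V(M)$ with $M,\beta>0$ and $2M+\beta<\pi/2$. The sweep $[0,M]$ is admissible and has time $2M+\beta$. A path that is at least as fast has lift $0$ and heading range $[m',M']\subset(-\pi/2,\pi/2)$. If $M'<M$, then
\[
(z_f-G(M'))\wedge V(M')=\Big(2\!\int_{M'}^M\!V+\beta V(M)\Big)\wedge V(M')<0,
\]
contrary to Lemma~\ref{lem:jump}a). So $[m',M']\supseteq[0,M]$, and Lemma~\ref{lem:basic} gives $T^*=2M+\beta$.

Fix $y_f>0$ at its value for $M=\beta=1/4$, and write $x=x_f$. Along this horizontal line,
\[
\beta=\frac{y_f-2+2\cos M}{\sin M},\qquad \frac{dx}{dM}=-\frac{\beta j(M)}{\sin M}\ne0
\]
for $M$ near $1/4$. Thus $M$ and $T^*$ are analytic in $x$ on a segment. Put $Y=e^{iM}$ and $U=iM$. Then
\begin{align}
x-2wM&=2\sin M+\beta(w+\cos M)=:A(Y),\label{eq:A}\\
x-wT^*&=2\sin M+\beta\cos M=:B(Y).\label{eq:B}
\end{align}
The functions $A$ and $B$ are rational. They are nonconstant because each has a pole at $Y=1$.

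Suppose that a germ of $T^*$ is Liouvillian. By (\ref{eq:B}), $Y$ is algebraic over $\mathbb C(x,T^*)$, so $Y$ is Liouvillian. By (\ref{eq:A}) and $w>0$, we have $U\in\mathbb C(x,Y)$, and $Y$ is algebraic over $\mathbb C(x,U)$. Rosenlicht's result makes both algebraic over $\mathbb C(x)$. Then $M$ and $e^{iM}$ satisfy a nonzero polynomial relation over $\mathbb C$. This is impossible because $M$ is nonconstant and the exponential function is transcendental.

Finally, run a closed-form planner on the segment. At each step, shrink the segment so that a comparison has a constant outcome, or so that the argument of an operation is either constant or avoids its singular values. By induction, all computed quantities are analytic and Liouvillian on some subsegment. So is the sum of the output durations, which therefore cannot equal $T^*$ throughout that subsegment.
\end{proof}

\section{Discussion}\label{sec:disc}
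The barrier in Corollary~\ref{cor:minimax} is caused by the current. For $v_w=0$, the six Dubins types form an algebraic library with zero loss, once each type is split where an arc wraps around. For every $v_w>0$, however small, the least worst-case loss exceeds the time of a full turn.

A sweep whose counter-turns do not depend on $z_f$ reaches a sector. Hence no finite table of such sweeps, however fine, improves the worst case of the $4\pi$-arc paths. Near the trochoid, the interval of fast admissible values of $M$ shrinks to a point. The initial cuts of Section~\ref{sec:plan} find its location and scale from the goal position.

The lower bound for general libraries comes from goals near the start, a situation that arises when replanning during the final approach. We make no such claim for distant goals, except for the $4\pi$-arc paths (Remark~\ref{rem:far}). Theorem~\ref{thm:planner} counts operations on exact real numbers. Its constants have not been optimized, and we report no timing experiments. In the example of Section~I, $\delta=0.2$ and $n_0=14$, so $23$ rounds per search guarantee a relative loss below $10^{-11}$.

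\section{Summary and Future Work}\label{sec:sum}
\subsection{Summary}
For exact arrival in a steady uniform current with $0<v_w<v$, the price of a formula depends on the case distinctions that it may use. Among algebraic libraries, the least worst-case loss is $2\pi r/(v-v_w)$, and the $4\pi$-arc paths attain it. Among closed-form planners, the infimum is zero. It is approached at a doubly exponential rate in the number of operations, and it is not attained.

\subsection{Future Work}
It remains to determine how large an algebraic library must be when a given miss distance is allowed, and to analyze the planner in floating-point arithmetic. We also do not know whether the term $\log(1/\delta)$ in Theorem~\ref{thm:planner} is necessary.

\appendix[Lemma Proofs]

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
a) Put $t=|J'|-|J|$ and $E=2\int_{J'\setminus J}V=Z(J)-Z(J')$. Then $F(E)\le2t$ and $F(-E)\le2t(1+w)/\delta$. Subadditivity gives
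\[0\le T(J')-T(J)\le2t+2t(1+w)/\delta=4t/\delta.\]

b) The heading is $1$-Lipschitz in time, so it does not increase Lebesgue measure. Thus, on a time interval during which it covers an interval $K$, it spends at least the time $|E\cap K|$ in each Borel set $E$.

Split $[0,T]$ at an instant where $\theta=m$ and an instant where $\theta=M$. The middle piece covers $J$, and the other two together cover $J\setminus I$. This proves (\ref{eq:occ}) with $\nu\ge0$. Taking $\varphi=V$ gives $Z(J)=\int V\,d\nu$, so $F(Z(J))\le\nu(J)$. Taking $\varphi=1$ then gives $T\ge T(J)$. Part a) gives $T(J)\ge T(I)$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:types}}\label{app:types}
Paths to the goal exist. The Arzel\`a--Ascoli theorem, applied to their headings, gives an optimal one. Let $J=[m,M]$ be its heading range, with $\nu$ as in (\ref{eq:occ}).

Suppose that $J$ is not admissible. Since $Z(J)=\int V\,d\nu$, the sector $C(J)$ is not convex, so its angle lies in $(\pi,2\pi)$. The vector $Z(J)$ lies in the complementary open sector. Hence
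\[Z(J)=\beta_1V(m)+\beta_2V(M),\qquad\beta_1,\beta_2>0.\]
Let $\lambda$ be the real linear functional that equals $1$ at $V(m)$ and $V(M)$. The line $\lambda=1$ cuts the circle $V(\mathbb R)$ transversally at these points, and the arc $V(J)$ lies on the side of the origin. So $\lambda(V)\le1$ on $J$ and $\lambda(V'(M))>0$. In particular $\nu(J)\ge\beta_1+\beta_2$.

Now traverse the sweep $[m,M+t]$ with straight segments at both extreme headings. Their durations solve
\[\beta_1(t)V(m)+\beta_2(t)V(M+t)=Z([m,M+t])\]
and are positive for small $t\ge0$. The total time is at most $T^*$ at $t=0$. Differentiating the equation and applying $\lambda$ shows that the derivative of the total time there is
\[2+\beta_1'+\beta_2'=-\beta_2\lambda(V'(M))<0.\]
This contradicts optimality. So $J$ is admissible, and $T(J)=T^*$.

Admissibility is a closed condition. For this lift, we may therefore take an optimal admissible $J$ of least length. Assume $J\ne I$. If $|J|>2\pi$, it could be shortened by Lemma~\ref{lem:basic}a). If $|J|=2\pi$, translating it changes neither $Z$ nor $T$, so it can be made one-sided.

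It remains to exclude the case where $|J|<2\pi$, $I$ is interior to $J$, and $Z(J)=\beta V(\vartheta)$ with $\beta>0$ and $\vartheta\in J$. If $\vartheta$ is interior to $J$, a slightly smaller sweep is admissible and no slower, a contradiction. By reflection, assume $\vartheta=M$. For $J_t=[m+t,M+Kt]$,
\[Z(J_t)=(\beta-2Kt)V(M)+2tV(m)+O(t^2).\]
Its heading is $M+ct+O(t^2)$, with $c$ independent of $K$. Take $K>\max\{c,0\}$, so that $J_t$ is admissible for small $t>0$.

Let $\lambda_M$ be the differential of $F$ at $V(M)$. Then $\lambda_M(V(M))=1$, and $\lambda_M(V(m))<1$ by strict convexity of the disc. Hence
\[T(J_t)=T^*-2t\big(1-\lambda_M(V(m))\big)+O(t^2)<T^*,\]
a contradiction.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:jump}}\label{app:jump}
a) The lift is $0$, and $m\le0\le M$. For $|\theta|\le\pi$, the angle $\arg V(\theta)$ lies between $0$ and $\theta$. So $C([m,M])$ has angle less than $\pi$, and $\varphi(\theta)=V(\theta)\wedge V(M)$ is nonnegative on $[m,M]$. By (\ref{eq:occ}),
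\[z_f\wedge V(M)\ge2\int_0^M\varphi=G(M)\wedge V(M).\]

b) For $a,M\in[0,\pi]$ we have
\[(G(a)-G(M))\wedge V(M)=2\int_M^aV(\theta)\wedge V(M)\,d\theta\le0.\]
Hence $(z-G(M))\wedge V(M)<0$ for $z\in\Omega$. By a), every path to $z_f\in\Omega$ has a heading range $J$ with $|J|\ge\pi$. Its duration $T$ satisfies
\[x_f+\delta T=\int_0^T(1+\cos\theta)\,dt.\]
If the lift is nonzero, (\ref{eq:occ}) bounds this below by $\int_I(1+\cos\theta)\,d\theta\ge2\pi$. If the lift is zero, $J$ contains $[-c,\pi-c]$ for some $c\in[0,\pi]$. Then (\ref{eq:occ}) gives the lower bound $2\pi+4\sin c\ge2\pi$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}
We may assume that the upper end never equals $t^*$. After $n_0$ rounds, the midpoint cuts give $\ell\le\delta^2\ell_0/512$. From then on, $\omega:=4\Lambda\ell\le80\pi/512<1/2$.

Consider a later round. Let $\Pi$ be the Taylor polynomial of the function $h$ that has the regular zero. Then $|\Pi(t^*)|\le\Lambda H\ell^3/6$. The first two derivatives of $\Pi$ at $t^*$ differ from those of $h$ by at most $\Lambda H\ell\le H/2$. So one of them has modulus at least $H/2$, and $\Pi$ is nonconstant.

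Let $d$ be the distance from $t^*$ to the nearest root of $\Pi$. Factoring $\Pi$ gives
\[d^2|\Pi''|\le2|\Pi(t^*)|,\qquad d\,|\Pi'(t^*)|\le2|\Pi(t^*)|.\]
Thus $d^2$ or $d$ is at most $\frac23\Lambda\ell^3<1$, and so $d\le\sqrt{\Lambda\ell^3}$. The round leaves a bracket of length at most $2\sqrt{\Lambda\ell^3}$. That is, it replaces $\omega$ by at most $\omega^{3/2}$.

Since $\omega^{(3/2)^n}\le2\eps\omega$ for $\omega\le1/2$, the final length is at most $2\eps\delta^2\ell_0/512$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}
By reflection, assume that $J$ has left end $m_0$. Let $M^*$ be the least admissible $M\in[M_0,m_0+2\pi]$, and put $\mu=M^*-m_0$. Then $\mu\le T([m_0,M^*])\le T(J)$. We show that some admissible candidate $\widehat M$ satisfies
\begin{equation}\label{eq:goal}
0\le\widehat M-M^*\le\frac{\eps\delta^2}{256}\min\Big\{2\pi,\frac{8\pi\mu}\delta\Big\}.
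\end{equation}
By Lemma~\ref{lem:basic}a), its extra time is then at most $\frac{\pi\eps}{32}\min\{\delta,4\mu\}\le\frac\eps2\min\{\delta,\mu\}$, as required.

If $M^*$ equals $M_0$ or $M_1$, it is listed. The remaining cases are $M^*>M_1$ and $M_0<M^*<\bar m$. Since $(\arg V)'\le1/\delta$,
\begin{equation}\label{eq:half}
m_0+\pi\delta\le\bar m\le m_0+2\pi-\pi\delta.
\end{equation}

\textit{Step 1: regular zeros.} Put $V_0=V(m_0)$. We have $f'=-2V_0\wedge V$, $f''=-2V_0\wedge V'$ and $|f'''|\le2|V_0|$. The identity
\[jV_0=(V_0\wedge V')V-(V_0\wedge V)V'\]
gives $\delta|V_0|\le\frac32\max\{|f'|,|f''|\}$. So every zero of $f$ is regular.

Suppose next that $Z(M^*)=\beta V(M^*)$ with $\beta\ge0$. We have
\begin{gather*}
g'=Z\wedge V',\qquad g''=-2j+Z\wedge V'',\\
g'''=-4V\wedge V''+Z\wedge V''',
\end{gather*}
and $|V\wedge V''|\le1$. Thus $|g'''|\le8+2\beta$ within distance $1$ of $M^*$. If $\beta\le\delta$, then $|g''(M^*)|\ge\delta$. If $\beta\ge\delta$, use $g'(M^*)\ge\beta\delta$. In both cases $M^*$ is a regular zero of $g$.

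\textit{Step 2: the case $M^*>M_1$.} Let $M^*<M<m_0+2\pi$. If $M$ were not admissible, $Z(M)$ would lie in the interior of the convex sector $C([M^*,m_0+2\pi])$. So would $Z(M^*)=Z(M)+2\int_{M^*}^MV$, contrary to the admissibility of $M^*$. Hence $M^*$ is the threshold of search 2.

By minimality, $Z(M^*)$ is a nonnegative multiple of $V(m_0)$ or of $V(M^*)$. By Step 1, Lemma~\ref{lem:search} applies. Its output is admissible, and (\ref{eq:goal}) follows because $\mu\ge\pi\delta$.

\textit{Step 3: the threshold when $M_0<M^*<\bar m$.} Assume this case from now on. A value $M\in(M_0,\bar m)$ is admissible exactly when $f(M)\ge0$ and $g(M)\ge0$. The function $f$ decreases strictly on $[m_0,\bar m]$, so $f>0$ on $[m_0,M^*)$. Minimality then gives $g(M^*)=0$. Thus $Z(M^*)=\beta V(M^*)$ with $\beta\ge0$.

Every $M\in(M^*,\bar m]$ with $f(M)\ge0$ is admissible. Otherwise $Z(M)\in C([M,\bar m])$, and
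\[0=V(M^*)\wedge\Big(Z(M)+2\int_{M^*}^MV\Big)>0.\]
So $M^*$ is the threshold of search 3.

\textit{Step 4: an interval of admissible values.} We have $f'=-2k$, where
\[
k(\theta)=2\sin\tfrac{\theta-m_0}2\,\Big(\cos\tfrac{\theta-m_0}2+w\cos\tfrac{\theta+m_0}2\Big).
\]
Both factors are nonnegative on $[m_0,\bar m]$ and satisfy $h''=-h/4$, so they are concave there. For each factor, $h(\theta)/(\theta-m_0)$ is therefore nonincreasing. Hence $k(M^*+t)\le4k(M^*)$ whenever $0\le t\le\mu$ and $M^*+t\le\bar m$.

Since $f(M^*)=\beta k(M^*)$, it follows that $f(M^*+t)\ge(\beta-8t)k(M^*)$. By Step 3, every $M\le\bar m$ with
\begin{equation}\label{eq:window}
0\le M-M^*\le\min\{\mu,\beta/8\}
\end{equation}
is admissible.

\textit{Step 5: the initial cut when $\mu\le\delta/4$.} The vector $Z(m_0)=2\int_{m_0}^{M^*}V+\beta V(M^*)$ is nonzero and lies in $C([m_0,M^*])$. So its heading $\vartheta=m_0+a$ has $0\le a\le\mu$. By (\ref{eq:taylor}),
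\begin{align*}
0=V(\vartheta)\wedge Z(m_0)&\ge2\int_{-a}^{\mu-a}V(\vartheta)\wedge V(\vartheta+s)\,ds\\
&\ge j(\vartheta)\big(\tfrac34(\mu-a)^2-\tfrac54a^2\big).
\end{align*}
Thus $\mu\le3a$. So $M^*$ lies in $[m_0,m_0+3a]$, an interval of length at most $3\mu$.

\textit{Step 6: the initial cuts when $\beta\le\delta/9$.} Let $N$ be the first number at or after $M^*$ where $\sin N=0$ or $\im Z(N)=0$. Put $\tau=N-M^*$. If $\tau>0$, both functions have the sign of $\sin M^*$ on $[M^*,N)$, because $\im Z(M^*)=\beta\sin M^*$. Concavity of $|\sin\theta|$ on this interval gives
\[\beta|\sin M^*|\ge2\int_{M^*}^N|\sin\theta|\,d\theta\ge\tau|\sin M^*|.\]
So $\tau\le\beta$ in all cases. By (\ref{eq:half}), $N<m_0+2\pi$, so $N$ is used in the initial cuts.

Put $\kappa(s)=V(N-s)\wedge V(N)$, so that $|\kappa(s)|\le2s$ for $s\ge0$. Then
\begin{gather*}
|Z(N)-(\beta-2\tau)V(M^*)|\le\tau^2,\\
g(N)=\beta\kappa(\tau)-2\int_0^\tau\kappa.
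\end{gather*}
These give $|Z(N)|\le3\beta$ and $|g(N)|\le4\beta^2$. Hence $s_N\le12\beta/\delta$.

We also have $s_N\ge\tau$. Indeed, if $\beta\le3\tau/2$, then $|Z(N)|\ge\delta\tau/2-\tau^2\ge\delta\tau/4$. If $\beta\ge3\tau/2$, then (\ref{eq:taylor}), with $j=j(N)$, gives
\[
g(N)\ge\tfrac32\tau(j\tau-\tau^2)-j\tau^2-\tfrac23\tau^3\ge\delta\tau^2/4,
\]
where we used $\tau\le\delta/9$. Thus $M^*\in[N-s_N,N]$.

\textit{Step 7: conclusion.} If the initial cuts move the upper end to $M^*$, the search returns $M^*$. Otherwise they leave a bracket of length
\[\ell_0\le\min\{2\pi,\ 8\pi\mu/\delta,\ 18\pi\beta/\delta\}.\]
The second bound follows from Step 5 if $\mu\le\delta/4$, and from the first bound otherwise. The third follows in the same way from Step 6.

By Steps 1 and 3, Lemma~\ref{lem:search} applies and gives (\ref{eq:goal}). Since $\eps\le1/2$ and $18\pi/512<1/8$, it also gives
\[\widehat M-M^*\le\delta^2\ell_0/512\le\min\{\mu,\beta/8\}.\]
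By (\ref{eq:window}), $\widehat M$ is admissible.\hfill$\square$

\end{document}
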